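# The Coupling of Sibling Noise Determines Which Proper Objectives for Outcome Frequencies Post-Training Can Attain

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Jia and Chen showed that comparing each generation of a video world model with independent siblings gives a strictly proper objective for outcome frequencies, and that their reward loses this property under two other pairings. We treat every fixed joint law of the siblings' seeds and every advantage computed from the seeds, the outcomes and the record. The results concern finitely many outcome cells, the unregularized expected update and the worst case over models. The attainable strictly proper objectives are exactly the Bregman objectives of strictly convex polynomials whose degree is at most an explicit *independence order* of the pairing. Weighted pair comparisons match the frequency error of any advantage within a factor $40G^2$ at group size $G$. For infinite-dimensional Gaussian seeds, we determine the least frequency error up to a universal constant. When $G$ Gaussian seeds form a chain with neighbor correlation $\rho\in(0,1)$, explicit bounded weights reduce the error of the quadratic sibling reward from at least $\sqrt{\rho/(2\pi G)}$ to at most $\sqrt2\,\rho^{G(G-1)/4}$, although no two siblings are independent.

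## 1. Introduction

A world model that serves as a simulator has to get probabilities right. If an object reaches the ground in seven of ten real continuations of a frame, it should do so in seven of ten generated ones. Post-training sees only one recorded future per history, so it learns the model's own frequencies from other generations of that history, called siblings.

Li, Jia and Chen [1] turned this idea into the reward SibPO. Their main result, Proposition 1 of [1], evaluates one reward family under three pairings. With $G$ independent siblings it gives the strictly proper objective $-D_M$ for every order $M\le G-2$. Shared initial noise adds a penalty, and partners from other histories make the objective linear.

That result leaves two questions open. First, a failure of one reward does not show that the pairing is at fault, since another reward might remove the penalty. Second, many groups are neither independent nor fully tied. Siblings can branch from common prefixes, or use antithetic, stratified or correlated noise.

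We therefore ask what the best advantage can achieve under a given pairing. We keep the setting of [1], with one history, finite outcome cells and the expected update before regularization. Pairings are fixed in advance, and guarantees must hold for all models. Our contributions are the following.

- We classify the strictly proper objectives of every pairing (Proposition 1). In particular, no reward gives one when all siblings share continuous initial noise.
- For every pairing, weighted pair comparisons are optimal in frequency error up to a factor $40G^2$. This holds also against updates that have no objective (Proposition 2).
- For infinite-dimensional Gaussian seeds with any correlation matrix, we determine the least frequency error within a factor $100$. If there are $N$ distinct correlations, it is the square root of the product of their absolute values, up to $O(N^{1/4})$ (Proposition 3).
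- On a Gaussian chain, bounded weights reproduce $-D_M$ up to an error $e^{-\Omega(G^2)}$, for fixed order and neighbor correlation (Proposition 4).

## 2. Related Work

Earlier work describes what independent samples can score and shows that dependence can break a score.

**For independent samples, the attainable proper objectives are polynomials.** Frongillo, Kimpara and Waggoner [2] prove that a proper divergence can be implemented with $n$ independent model draws exactly when it is a polynomial of degree at most $n$ in the model distribution. Lee and Song [3] construct a simulated likelihood that identifies the truth from a fixed number of independent draws. SibPO [1], the Brier reward of Fan [4] and the estimators of Mohri, Schneider and Zhong [5] use polynomial objectives in group policy gradients. For independent seeds, our Proposition 1 reduces to the classification in [2]. The new part is the quantity that replaces the sample size under dependence.

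**For dependent samples, fair scores were known to exist only in some cases.** Ferro [6] defines fairness for dependent ensembles and shows that only some forms of dependence admit a fair score. Roberts [7] shows how coupling between members breaks the adjusted CRPS. We know of no earlier criterion for arbitrary couplings of seeds, and of no matching bounds on the remaining error.

**The proofs combine classical tools.** Proposition 1 uses Savage's tangent representation [8], and its criterion is analogous to positive inclusion probabilities in survey sampling [9]. Our weights are a form of Richardson extrapolation. The extremal problem behind them is the Wiener-algebra interpolation problem of Gluskin, Meyer and Pajor [10]. Its comparison with the product of the nodes is due to Schäffer [11], and we follow the dilation proof of Nikolski as presented in [12]. Our lower bound uses two moment-matched priors, as in functional estimation [13], built from tensor powers as in Krivine's work on Grothendieck's inequality [14]. What is new is that this extremal problem governs the frequency error of all advantages.

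## 3. Problem and Analysis

### 3.1 Problem Definition

Fix a history and $K\ge2$ outcome cells. The record is $y\sim Q=(q_a)$. A *seed* $u\sim\nu$, in a space $\Omega$, is the part of the sampler's randomness that may be coupled across siblings. A *model* is a measurable map $f$ from $\Omega$ to the probability simplex, where $f_a(u)$ is the probability of outcome $a$ given $u$. Its outcome distribution is $P_f=\int f\,d\nu$, and it is *correct* if $P_f=Q$.

A *pairing* is a law $\mu$ of $\mathbf u=(u_1,\dots,u_G)$, $G\ge2$, with all marginals equal to $\nu$. Given $\mathbf u$, the outcomes $a_g\sim f(u_g)$ are independent. A *rule* $A$ assigns advantages $A_g(\mathbf u,\mathbf a,y)$, including any baseline or normalization.

The update is $G^{-1}\sum_gA_g\,\partial_\theta\log\pi_\theta(\tau_g)$, where $\tau_g$ is the sampling trajectory. Given its seed and outcome, the score of a trajectory has mean $\partial_\theta f_a/f_a$. The expected update in the direction $k=\partial_\theta f$ is therefore

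$$
U(f,Q;k)=\frac1G\sum_g\sum_{\mathbf a,y}q_y\int A_g(\mathbf u,\mathbf a,y)\,k_{a_g}(u_g)\prod_{j\ne g}f_{a_j}(u_j)\,d\mu. \tag{1}
$$

A rule has *objective* $F(f,Q)$ if $U$ is the derivative of $F$ along every segment of models. Objectives are understood up to an added function of $Q$. An objective is *strictly proper* if, for every $Q$, its maximizers are exactly the correct models. By continuity, this says that every correct model beats every incorrect one. Training needs this property because a restricted model class may contain only one correct model.

To compare rules that are improper or have no objective, define the *frequency error*

$$
\operatorname{err}(A)=\sup\big\{\|P_f-Q\|_2:\ U(f,Q;f^*-f)\le0\ \text{ for some } f^* \text{ with } P_{f^*}=Q\big\}, \tag{2}
$$

where the supremum runs over $f$ and $Q$. Call $f$ stationary in a convex class if $U(f,Q;f'-f)\le0$ for all $f'$ in the class. Then (2) is the worst error of a stationary point, over all convex classes that contain a correct model. It does not change when advantages are multiplied by a positive constant.

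We write $D_\Phi(Q\Vert P)=\Phi(Q)-\Phi(P)-\nabla\Phi(P)\cdot(Q-P)$. The divergence $D_M$ of [1] has $\Phi(P)=\sum_a\phi_M(p_a)$ with $\phi_M''(p)=w_M(p)=\sum_{m=0}^M(1-p)^m$.

### 3.2 Analysis

**Exactness depends on which tuples of seeds a group can produce.** Let $\mu_d$ be the law of the seeds at $d$ distinct, uniformly chosen positions, in random order. The *independence order* is

$$
\alpha(\mu)=\max\{d\le G:\ \nu^{\otimes d}\ll\mu_d\}. \tag{3}
$$

It is the largest number of independent seeds that the group can imitate by reweighting.

**Signed comparisons can cancel the effect of correlation.** In a *Gaussian pairing*, seeds lie in $\mathbb R^n$ or $\mathbb R^{\mathbb N}$. The $G$ values of each coordinate have law $\mathcal N(0,R)$ for a correlation matrix $R$, independently across coordinates. Let $h^{(m)}$ be the Hermite component of degree $m$ of $h\in L^2(\nu)$. For seeds with correlation $\rho$, Mehler's formula gives

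$$
\mathbb E\,h(u)h'(u')=\sum_{m\ge0}\rho^m\langle h^{(m)},h'^{(m)}\rangle. \tag{4}
$$

Independent seeds leave only the term $m=0$. Let $\rho_1,\dots,\rho_N$ be the distinct off-diagonal entries of $R$. Combining them with weights $c_l$ multiplies term $m$ by $\lambda_m=\sum_lc_l\rho_l^m$. This leads to the two quantities

$$
\delta(R)=\inf_{\sum_lc_l=1}\ \sup_{m\ge1}|\lambda_m|,\qquad \Pi=\prod_{l=1}^N|\rho_l|. \tag{5}
$$

## 4. Method

**Overview.** Both constructions below change only the weights given to comparisons inside the group. The first generalizes the quadratic member of SibPO, and the second restores its inverse-frequency weight.

### 4.1 Weighted Pair Rules

A *pair rule* has the form

$$
A_g=\sum_{j\ne g}c_{gj}(\mathbf u)\big(\mathbf 1[a_g=y]-\mathbf 1[a_g=a_j]\big). \tag{6}
$$

The SibPO reward with $M=0$ is the case $c_{gj}=1/(G-1)$. For a Gaussian pairing and weights $c_l$, we set $c_{gj}=Gc_l/n_l$ when $R_{gj}=\rho_l$, where $n_l$ counts the ordered pairs with that correlation. When $0<|\rho_l|<1$ for all $l$, our explicit weights are

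$$
c_l=\frac{\prod_{j=1}^N(1-\rho_l\rho_j)}{1-\Pi^2}\ \prod_{j\ne l}\frac{\rho_j}{\rho_j-\rho_l}. \tag{7}
$$

### 4.2 Inverse-Frequency Weights on a Chain

A *Gaussian chain* has $R_{gj}=\rho^{|g-j|}$ with $0<\rho<1$. For $d=M+2\le G$, put

$$
s_M(b_1,\dots,b_d;y)=\frac{|\{b_1,\dots,b_d\}|}{d}-\sum_{m=1}^{d-1}\frac{\mathbf 1[y\notin\{b_1,\dots,b_m\}]}{m}.
$$

This is a score of the kind used in [3], and on independent outcomes it gives the objective $-D_M$. Let $N_M=\lfloor(G-1)/(M+1)\rfloor$, and take the weights (7) for the nodes $\rho,\rho^2,\dots,\rho^{N_M}$. We apply $s_M$ to evenly spaced siblings and set

$$
A_g=G\sum_{l=1}^{N_M}c_l\,s_M\big(a_1,a_{1+l},\dots,a_{1+(M+1)l};y\big). \tag{8}
$$

A baseline that does not depend on $a_g$ can be subtracted from (6) or (8) without changing (1).

## 5. Theory

All results concern the update (1) under three assumptions:

- (A1) The record is independent of all model randomness.
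- (A2) The pairing does not depend on the model.
- (A3) The rule does not depend on the model and is $\mu$-integrable for each $(\mathbf a,y)$.

Appendix A contains the proofs.

**Proposition 1 (The independence order determines the proper objectives).** *For any pairing $\mu$, the strictly proper objectives attained by rules are exactly*

$$
F(f,Q)=-D_\Phi(Q\Vert P_f),
$$

*where $\Phi$ is a polynomial of degree at most $\alpha(\mu)$ that is strictly convex on the simplex. In particular, one exists if and only if $\alpha(\mu)\ge2$. For $K\ge3$, the objective $-D_M$ is attainable if and only if $M\le\alpha(\mu)-2$.*

The order is easy to compute for common pairings.

| Pairing | $\alpha(\mu)$ |
|---|---|
| Independent seeds | $G$ |
| One Gaussian seed shared by all siblings | $1$ |
| Gaussian noise blocks shared within subgroups, as in branching | largest number of siblings of which no two share a block |
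| $G/2$ independent antithetic Gaussian pairs | $G/2$ |
| One seed from each of $G$ equally likely strata, in random order | $1$ |
| Gaussian seeds in $\mathbb R^n$, with $R$ nonsingular | $G$ |
| Gaussian seeds in $\mathbb R^{\mathbb N}$ | largest number of pairwise uncorrelated siblings |

The first two rows correspond to Parts 1 and 2 of Proposition 1 in [1]. The second row shows that the shared-noise failure belongs to the pairing and cannot be repaired by another reward. Partners from a fixed pool, as in Part 3, are external randomness. They can be averaged into the rule and add no objectives.

**Proposition 2 (Pairs are nearly optimal for every pairing).** *For any pairing and any rule $A$, with or without an objective, there is a pair rule $A'$ with*

$$
\operatorname{err}(A')\le40G^2\operatorname{err}(A).
$$

*Some rule has frequency error zero if and only if $\alpha(\mu)\ge2$.*

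For Gaussian seeds, the factor that depends on $G$ can be replaced by a constant.

**Proposition 3 (Correlations determine the least error).** *For a Gaussian pairing on $\mathbb R^{\mathbb N}$ with any $G$, $K$ and $R$,*

$$
\frac{\sqrt{2\delta(R)}}{100}\ \le\ \inf_A\operatorname{err}(A)\ \le\ \sqrt{2\delta(R)},
\qquad\text{and}\qquad
\frac{\Pi}{\sqrt{eN}}\le\delta(R)\le\Pi .
$$

*The lower bound covers all rules. The upper bound uses pair rules with constant weights and also holds in every finite dimension. If $0<|\rho_l|<1$ for all $l$, the weights (7) give error at most $\sqrt{2\Pi}$.*

Up to a constant, only the set of correlation values matters. If all pairs have correlation $\rho$, the least error is of order $\sqrt{|\rho|}$ however large the group is. Distinct correlations multiply, and a chain has $\Pi=\rho^{G(G-1)/2}$.

**Proposition 4 (A chain nearly restores the objective).** *For a Gaussian chain in any dimension, the following hold.*

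1. *The SibPO reward with $M=0$ has error at least $\sqrt{\bar\rho/(4\pi)}$, where $\bar\rho\ge2\rho/G$ is the mean off-diagonal correlation. The pair rule with weights (7) has error at most $\sqrt2\,\rho^{G(G-1)/4}$.*
2. *For $0\le M\le G-2$, put $\Pi_M=\rho^{N_M(N_M+1)/2}$ and $\varepsilon=(M+2)\Pi_M/\sqrt{1-\Pi_M^2}$. The rule (8) has an objective with $|F(f,Q)+D_M(Q\Vert P_f)|\le\varepsilon$ for all $f$ and $Q$. Its error is at most $(M+2)\sqrt{2\varepsilon}$.*
3. *For both constructions, $\sum_l|c_l|\le\prod_{m\ge1}\frac{1+\rho^m}{1-\rho^m}$, uniformly in $G$ and $M$.*

Take $G=8$, the group size of [1], and $\rho=1/2$. Equal weights have error above $0.13$. The weights (7) have error below $8.7\times10^{-5}$, with $\sum_l|c_l|<8.3$.

## 6. Conclusion

For finite outcome cells and a fixed pairing, the independence order decides which strictly proper objectives a group can attain. Exact properness fails when this order is one, but the frequency error can still be very small. For infinite-dimensional Gaussian seeds, the least error is set by the distinct correlations in the group, and signed pair comparisons attain it up to a constant. These results are theoretical, and we have not tested the rules on video models.

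## Appendix A. Proofs

We use two classical inequalities. By *Markov's inequality*, a real polynomial $p$ of degree at most $d$ satisfies $\sup_{[0,1]}|p'|\le2d^2\sup_{[0,1]}|p|$. By *Wiener's inequality*, if $\sum_m\beta_mz^m$ has modulus at most one on the unit disc, then $|\beta_m|\le1-|\beta_0|^2$ for all $m\ge1$.

### A.1 Objectives Are Expected Scores

**Lemma S1.** *For an integrable score $S(\mathbf u,\mathbf a,y)$, the rule $A_g=GS$ has objective $\mathbb ES$. Conversely, every objective of a rule has the form $\mathbb ES$.*

*Proof.* We have $\mathbb ES=\sum_{\mathbf a,y}q_y\int S\prod_gf_{a_g}(u_g)\,d\mu$, and the product rule gives (1).

Conversely, let $P_0$ be the uniform distribution, viewed also as a constant model. Then

$$
F(f,Q)-F(P_0,Q)=\int_0^1U\big(P_0+s(f-P_0),Q;f-P_0\big)\,ds.
$$

Since $\sum_bf_b=1$, each of the $G$ model-dependent factors in (1) is a linear function of one vector $f(u_g)$. Expanding them and integrating over $s$ gives the stated form. ∎

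### A.2 Proof of Proposition 1

**The objective is a Bregman divergence.** Let $F=\mathbb ES$ be strictly proper, and let $\Phi(Q)$ be its value at the constant model $Q$ with record law $Q$. Then $\Phi$ is a polynomial. For every $f$, the affine function $F(f,\cdot)$ lies below $\Phi$ and touches it at $P_f$. If $P_f$ is in the relative interior of the simplex, it must be the tangent plane, so

$$
F(f,Q)=\Phi(P_f)+\nabla\Phi(P_f)\cdot(Q-P_f)=\Phi(Q)-D_\Phi(Q\Vert P_f). \tag{S1}
$$

Mixing $f$ with $P_0$ and taking a limit extends (S1) to all models. Strict properness gives $D_\Phi(Q\Vert P)>0$ for $P\ne Q$, so $\Phi$ is strictly convex.

**The degree is at most $\alpha$.** Let $d\ge2$ be the degree of $\Phi$ on the affine hull of the simplex. Choose $v$ with $\sum_av_a=0$ such that $\psi(x)=\Phi(P_0+xv)$ has degree $d$, with leading coefficient $\beta\ne0$. For bounded $h$ and small $t$, (S1) gives

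$$
F(P_0+thv,P_0)=\psi(x)-x\psi'(x),\qquad x=t\int h\,d\nu .
$$

The coefficient of $t^d$ on the right is $(1-d)\beta(\int h\,d\nu)^d$. On the left it is $\sum_{|I|=d}\int s_I(\mathbf u)\prod_{g\in I}h(u_g)\,d\mu$, with integrable $s_I$ that do not depend on $h$. Taking $h=1$ shows $d\le G$.

Push each measure $s_I\mu$ forward to the seeds in $I$, sum and symmetrize. This gives a symmetric finite signed measure $\omega\ll\mu_d$ with

$$
\int h^{\otimes d}\,d\omega=(1-d)\beta\int h^{\otimes d}\,d\nu^{\otimes d}\quad\text{for all bounded }h.
$$

By polarization, $\omega$ and $(1-d)\beta\,\nu^{\otimes d}$ agree on measurable rectangles, so they are equal. Hence $\nu^{\otimes d}\ll\mu_d$ and $d\le\alpha$.

**Every such objective is attained.** Now let $d=\alpha$ and $r=d\nu^{\otimes d}/d\mu_d$. With $e_y$ the $y$th vertex of the simplex, $\Phi(P)+\nabla\Phi(P)\cdot(e_y-P)$ has degree at most $d$. Using $\sum_ap_a=1$, write it as $\sum_{b_1,\dots,b_d}s(\mathbf b,y)\prod_ip_{b_i}$. Let $S$ be the average of $r(\mathbf u_I)s(\mathbf a_I,y)$ over ordered $d$-tuples $I$ of distinct positions. Then $\mathbb ES$ equals (S1), and Lemma S1 supplies the rule.

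A divergence determines its generator up to an affine function. The generator of $D_M$ has top-degree part proportional to $\sum_ap_a^{M+2}$, which does not vanish at $v=(2,-1,-1,0,\dots,0)$. Its degree on the simplex is thus $M+2$ when $K\ge3$. ∎

**The table.** A set of $d$ independent siblings gives $\alpha\ge d$, and a positive joint density on $(\mathbb R^n)^G$ gives $\alpha=G$. In the sharing, antithetic and infinite-dimensional rows, every larger set contains two seeds that agree in a block, are opposite, or have nonzero limiting empirical correlation. These events are null for independent seeds. Under stratification, two seeds never lie in the same stratum, whereas independent seeds do so with positive probability.

### A.3 Consequences of a Small Error

Restrict models and records to two cells, and identify $f$, $q$ and directions $k$ with their first coordinates. Write $p_f=\int f\,d\nu$, so that $\|P_f-Q\|_2=\sqrt2\,|p_f-q|$. The update $U(f,q;k)$ is linear in $k$ and affine in $q$. Put

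$$
W(f)=\partial_qU(f,q;1).
$$

By (A3), $W$ is bounded over all models.

**Lemma S2.** *Let $\operatorname{err}(A)<\sqrt2\,\eta$. Let $h$ have mean zero, and suppose that $f+x\pm h$ take values in $[0,1]$ for $x=\pm\eta$. Define the affine functions $\ell_1(x)=U(f,p_f+x;1)$ and $\ell_h(x)=U(f,p_f+x;h)$. Then $W=W(f)>0$ and*

$$
|\ell_1(0)|\le\eta W,\qquad|\ell_h(0)|\le\eta^2W,\qquad|\ell_h'|\le\eta W, \tag{S2}
$$

$$
x\ell_1(x)-\ell_h(x)\ge W\,(x^2/2-\eta^2)\quad\text{for all }x. \tag{S3}
$$

*Proof.* For $x=\pm\eta$, both models $f+x\pm h$ are correct for $q=p_f+x$. Definition (2) therefore gives $|\ell_h(x)|<x\ell_1(x)$ at these two points. Hence $\ell_1(-\eta)<0<\ell_1(\eta)$. Since $\ell_1'=W$, this yields $W>0$ and the first bound. Adding the two inequalities gives $|\ell_h(\eta)|+|\ell_h(-\eta)|<2\eta^2W$, which yields the other two.

The function $E(x)=x\ell_1(x)-\ell_h(x)-W(x^2-\eta^2)$ is affine and positive at $\pm\eta$, and $0<E(0)\le2\eta^2W$. Therefore

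$$
E(x)\ge E(0)\Big(1-\frac{|x|}\eta\Big)\ge-E(0)\frac{x^2}{4\eta^2}\ge-\frac{Wx^2}2,
$$

which is (S3). ∎

### A.4 Proof of Proposition 2

No error exceeds $\sqrt2$, so we may assume $\operatorname{err}(A)<\sqrt2/8$. Take any $\eta$ with $\operatorname{err}(A)/\sqrt2<\eta\le1/8$.

**Linearizing the rule.** Let $\mathcal B$ be the set of two-cell models with values in $[1/4,3/4]$. By Lemma S2, $W^*=\sup_{\mathcal B}W$ is positive. Fix $f_0\in\mathcal B$ with $W(f_0)\ge W^*/2$, and define

$$
B(k,k')=-\frac{d}{ds}\Big|_{s=0}U(f_0+sk',p_{f_0};k)=\frac1G\sum_{g\ne j}\int c_{gj}(\mathbf u)\,k(u_g)k'(u_j)\,d\mu .
$$

The second form follows from (1). Its coefficients are integrable and do not depend on $\eta$. Let $A'$ be the pair rule with these coefficients.

**Estimating $B$.** Let $\|k\|_\infty,\|k'\|_\infty\le2$, with means $\bar k$ and $\bar k'$. Set $V(f)=U(f,p_f;k)$, a polynomial of degree at most $G$ in $f$. Lemma S2 with $h=(k-\bar k)/32$ gives, on $\mathcal B$,

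$$
|V(f)|\le W^*(\eta|\bar k|+32\eta^2),\qquad|\partial_qU(f,q;k)-W(f)\bar k|\le32\eta W^*.
$$

Apply Markov's inequality on the two segments from $f_0$ to $\frac12\pm\frac{k'}8\in\mathcal B$. Their directions differ by $k'/4$, so $|\partial_{k'}V(f_0)|\le16G^2\sup_{\mathcal B}|V|$. By the chain rule, $\partial_{k'}V(f_0)=-B(k,k')+\bar k'\,\partial_qU(f_0,q;k)$. Hence

$$
|B(k,k')-W(f_0)\bar k\bar k'|\le W^*\big(32\eta|\bar k'|+16G^2\eta|\bar k|+512G^2\eta^2\big). \tag{S4}
$$

**Returning to $K$ cells.** Let $f^*$ be correct for $Q$, and put $\Delta=\|P_f-Q\|_2$. The update of $A'$ is

$$
U'(f,Q;f^*-f)=\sum_aB(f_a^*-f_a,\,q_a-f_a).
$$

For independent uniform signs $\xi_a$, this equals $\mathbb E_\xi B(k,k')$ with $k=\sum_a\xi_a(f^*_a-f_a)$ and $k'=\sum_a\xi_a(q_a-f_a)$. Both functions are bounded by $2$. They have the same mean $x$, with $\mathbb Ex^2=\Delta^2$. From (S4) and $G\ge2$,

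$$
U'(f,Q;f^*-f)\ge W^*\big(\Delta^2/2-24G^2\eta\Delta-128G^4\eta^2\big).
$$

This is positive for $\Delta\ge53G^2\eta$. Letting $\eta\downarrow\operatorname{err}(A)/\sqrt2$ proves the bound, since $53/\sqrt2<40$.

**Zero error.** If $\operatorname{err}(A)=0$, then (S4) gives $B(k,k')=W(f_0)\bar k\bar k'$. Thus $W(f_0)\nu^{\otimes2}$ equals a signed measure that is absolutely continuous with respect to $\mu_2$, and $\alpha\ge2$. Conversely, if $\alpha\ge2$, Proposition 1 provides the objective $-\frac12\|P_f-Q\|_2^2$. Its update toward any correct model is $\Delta^2$, so its error is zero. ∎

### A.5 Proof of Proposition 3

**Upper bound.** For the pair rule of Section 4.1 and $k=f^*-f$, formula (4) gives

$$
U(f,Q;k)=\|P_f-Q\|_2^2-\sum_a\sum_{m\ge1}\lambda_m\langle k_a^{(m)},f_a^{(m)}\rangle. \tag{S5}
$$

We have $\sum_a\operatorname{Var}f_a\le1$ and $\sum_a\operatorname{Var}k_a\le4$. By Cauchy–Schwarz, the double sum is at most $2\sup_{m\ge1}|\lambda_m|$. Hence $\operatorname{err}(A)^2\le2\sup_{m\ge1}|\lambda_m|$.

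**Comparison with the product.** These bounds are classical in dual form [10–12], and we derive them to obtain the weights. If some $\rho_l=0$, then $\delta=\Pi=0$. If all $|\rho_l|=1$, a single node gives $\delta\le1=\Pi$. For the remaining cases of the upper bound, discard the nodes $\pm1$, which does not change $\Pi$.

Let $b(z)=\prod_l\frac{\rho_l-z}{1-\rho_lz}$. The rational function $1-b(0)b(z)$ vanishes at infinity and has simple poles at the points $1/\rho_l$. Its partial fraction expansion is

$$
\frac{1-b(0)b(z)}{1-\Pi^2}=\sum_l\frac{c_l}{1-\rho_lz}=\sum_{m\ge0}\lambda_mz^m,
$$

with $c_l$ as in (7). Setting $z=0$ gives $\sum_lc_l=1$. Since $|b|=1$ on the unit circle, Wiener's inequality and Parseval's identity give

$$
\sup_{m\ge1}|\lambda_m|\le\Pi,\qquad\sum_{m\ge1}\lambda_m^2=\frac{\Pi^2}{1-\Pi^2}. \tag{S6}
$$

For the other direction, keep all $N$ nodes and let $r^2=N/(N+1)$. Let $\sum_m\beta_mz^m$ be the product $b$ formed with zeros $r\rho_l$, so that $|\beta_0|=r^N\Pi$ and $\sum_m\beta_m^2=1$. Evaluating it at its zeros shows that any weights with sum one satisfy $\beta_0+\sum_{m\ge1}\beta_mr^m\lambda_m=0$. Cauchy–Schwarz gives $r^N\Pi\le\sqrt N\sup_{m\ge1}|\lambda_m|$. Since $r^{-N}\le\sqrt e$, we obtain $\delta\ge\Pi/\sqrt{eN}$.

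**A dual polynomial.** It remains to bound the error of every rule from below. Assume $\delta>0$, and fix $L>1/\delta\ge1$.

The nodes are distinct and nonzero, so the bounded vectors $v_m=(\rho_l^m)_l$, $m\ge1$, span $\mathbb R^N$. Define a norm by taking the infimum of $\sum_m|\chi_m|$ over finite representations $\sum_m\chi_mv_m$. Its dual norm is $c\mapsto\sup_m|c\cdot v_m|$. The all-ones vector therefore has norm $1/\delta<L$.

Take a representation of this vector with $\sum_m|\chi_m|<L$, and separate the positive and negative coefficients. This gives polynomials $\kappa_0,\kappa_1$ with nonnegative coefficients such that

$$
\kappa_i(0)=0,\qquad\kappa_i(1)<L,\qquad\kappa_0(\rho_l)=1+\kappa_1(\rho_l)\quad\text{for all }l. \tag{S7}
$$

**Two families of random models.** Let $\hat u$ be the first $n$ coordinates of $u$, scaled to unit length. Let $Z_i$ be a centered Gaussian process with covariance $\kappa_i(\langle\hat u,\hat u'\rangle)$. It can be built as a finite weighted sum of inner products of $\hat u^{\otimes m}$ with independent standard Gaussian tensors. With $\sigma$ and $\varphi$ the standard normal distribution function and density, define two-cell models

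$$
f^0_t=0.35+0.3\,\sigma\Big(\frac{t+Z_0}{\sqrt{1+L-\kappa_0(1)}}\Big),\qquad
f^1_x=0.35+0.3\,\sigma\Big(\frac{x+Z_1}{\sqrt{L-\kappa_1(1)}}\Big).
$$

Below, expectations are over $Z_i$ and limits are as $n\to\infty$.

Fix the seeds and a set $I$ of siblings. For $f^0_t$, the expected product of the $\sigma$-factors over $g\in I$ is $\Pr(t+Y_g>0\text{ for all }g\in I)$. Here $Y$ is centered Gaussian with variances $1+L$ and covariances $\kappa_0(\langle\hat u_g,\hat u_j\rangle)$. For $f_x^1$ the same formula holds with $x$, $L$ and $\kappa_1$ in place of $t$, $1+L$ and $\kappa_0$. These probabilities are continuous in the covariances, because the variances are positive.

Under $\mu$, the inner products converge almost surely to $R_{gj}$. Drawing $x\sim\mathcal N(t,1)$ adds one to every variance and covariance of the second family. By (S7), the two limits then agree. Dominated convergence gives

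$$
\lim\mathbb EH(f^0_t)=\int\lim\mathbb EH(f^1_x)\,\varphi(x-t)\,dx \tag{S8}
$$

for every functional $H(f)=\sum_I\int s_I(\mathbf u)\prod_{g\in I}f(u_g)\,d\mu$ with integrable $s_I$, and all these limits exist.

For two independent seeds, the inner product tends to zero. Since $\kappa_i(0)=0$, the same formula shows that the variance of $p_f$ tends to zero in both families. Thus, in probability,

$$
p_{f^1_x}\to\bar p(x):=0.35+0.3\,\sigma(x/\sqrt L),\qquad p_{f^0_t}\to\bar p\big(t\sqrt{L/(1+L)}\big).
$$

The frequency is asymptotically fixed on the left of (S8) and varies with $x$ on the right. We show that a rule with small error would detect this difference.

**The contradiction.** Put $\eta=1/(100\sqrt L)$ and suppose that $\operatorname{err}(A)<\sqrt2\,\eta$. Define

$$
J(f,q)=U(f,q;q-f)-\eta^2W(f).
$$

By (1), both $W$ and $J(\cdot,q)$ have the form required in (S8). Also, $J$ is bounded and Lipschitz in $q\in[0,1]$, uniformly in $f$. For $f$ with values in $[0.35,0.65]$, Lemma S2 applies with $h=f-p_f$ and gives

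$$
W(f)>0,\qquad J(f,p_f)\le0,\qquad J(f,q)\ge\tfrac12W(f)\big[(q-p_f)^2-4\eta^2\big]. \tag{S9}
$$

Let $\bar W(x)=\lim\mathbb EW(f_x^1)\ge0$. As $x\to\infty$, all the limiting Gaussian probabilities tend to one. Hence $\bar W(x)$ tends to the value of $W$ at the constant model $0.65$, which is positive. So $\bar W>0$ on a half-line.

Take $t=\frac12\sqrt{1+1/L}\le1/\sqrt2$ and $q_\pm=\bar p(\pm\frac12)$. The frequencies of $f^0_{\pm t}$ converge to $q_\pm$, so (S9) gives $\lim\mathbb EJ(f^0_{\pm t},q_\pm)\le0$. Apply (S8), use the last inequality of (S9) on its right side, and add the two signs. The result is

$$
0\ge\int\bar W(x)\sum_\pm\big[(\bar p(x)-q_\pm)^2-4\eta^2\big]\varphi(x\mp t)\,dx. \tag{S10}
$$

We claim that the sum is positive for every $x$. This is clear when both brackets are positive, so by symmetry assume $|\bar p(x)-q_+|\le2\eta$. The function $\bar p$ is increasing, and on $[-1,1]$ it satisfies $\bar p'\ge0.3\varphi(1)/\sqrt L>7\eta$. Hence $|x-\frac12|\le\frac27$ and $\bar p(x)-q_-\ge5\eta$. Moreover, $\varphi(x+t)/\varphi(x-t)=e^{-2tx}>\frac14$. The sum is therefore at least $(-4+\frac{21}4)\eta^2\varphi(x-t)>0$.

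The integral in (S10) is thus positive, a contradiction. So $\operatorname{err}(A)\ge\sqrt2/(100\sqrt L)$, and $L\downarrow1/\delta$ completes the proof. ∎

### A.6 Proof of Proposition 4

**Part 1.** The upper bound follows from Proposition 3. For equal weights, all $\lambda_m$ are nonnegative and $\lambda_1=\bar\rho$. Neighboring pairs alone give $\bar\rho\ge2\rho/G$.

Let $h$ be half the sign of the first seed coordinate, so that $\|h^{(1)}\|_2^2=1/(2\pi)$. On two cells, take $q=\frac12$, $f^*=\frac12+h$ and $f=\frac12+x+\frac h2$ with $x=\sqrt{\bar\rho/(8\pi)}<\frac14$. By (S5),

$$
U(f,q;f^*-f)\le2x^2-\frac{\bar\rho}{4\pi}=0 .
$$

The error is therefore at least $\sqrt2\,x=\sqrt{\bar\rho/(4\pi)}$.

**Part 2.** For complex $|z|<1$, the operator $T_zh=\sum_mz^mh^{(m)}$ is a contraction of $L^2(\nu)$. It fixes constants and is analytic in $z$. Define $v_{a,0}=1$ and $v_{a,m}=(1-f_a)T_zv_{a,m-1}$, and let

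$$
\Psi(z)=\frac1d\sum_{m=0}^{d-1}\sum_a\int f_a\,T_zv_{a,m}\,d\nu-\sum_{m=1}^{d-1}\frac1m\sum_yq_y\int v_{y,m}\,d\nu .
$$

Seeds at spacing $l$ form a stationary Markov chain with transition operator $T_{\rho^l}$. Counting each distinct outcome at its last occurrence shows that $s_M$ has mean $\Psi(\rho^l)$ on these siblings. By Lemma S1, the rule (8) has objective $\sum_lc_l\Psi(\rho^l)$.

At $z=0$, with $P_f=(p_a)$,

$$
\Psi(0)=\frac1d\sum_a\big[1-(1-p_a)^d\big]-\sum_aq_a\sum_{m=1}^{d-1}\frac{(1-p_a)^m}m .
$$

Its derivative in $p_a$ is $1+w_M(p_a)(q_a-p_a)$. On the simplex, $\Psi(0)$ therefore equals $-D_M(Q\Vert P_f)$ plus a function of $Q$, which we subtract from the objective.

Next we bound $\Psi$ on the disc. We have $\|v_{a,m}\|_2\le1$. The identity

$$
v_{a,m}-1=(1-f_a)T_z(v_{a,m-1}-1)-f_a
$$

gives $\|v_{a,m}-1\|_2\le m\|f_a\|_2$ by induction. Since $\sum_a\|f_a\|_2^2\le1$,

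$$
|\Psi(z)-1|\le\frac{d-1}2+\sum_{m=1}^{d-1}\frac1m\le d .
$$

The Taylor coefficients of $\Psi$ thus satisfy $\sum_{m\ge1}|\psi_m|^2\le d^2$. By (S6) and Cauchy–Schwarz,

$$
\Big|\sum_lc_l\Psi(\rho^l)-\Psi(0)\Big|=\Big|\sum_{m\ge1}\psi_m\lambda_m\Big|\le\varepsilon .
$$

Along the segment from $f$ to a correct $f^*$, the function $F+D_M$ is a polynomial of degree at most $d$, bounded by $\varepsilon$. Markov's inequality and $w_M\ge1$ give

$$
U(f,Q;f^*-f)\ge\sum_aw_M(p_a)(q_a-p_a)^2-2d^2\varepsilon\ge\|P_f-Q\|_2^2-2d^2\varepsilon ,
$$

which proves the error bound.

**Part 3.** For nodes $\rho_l=\rho^l$, $1\le l\le N$, let $\gamma_l=\prod_{j\ne l}\rho_j/(\rho_j-\rho_l)$ be the Lagrange weights for evaluation at zero. The first factor of (7) lies in $(0,1]$, so $|c_l|\le|\gamma_l|$.

Lagrange interpolation is exact up to degree $N-1$. Hence $\sum_l\gamma_lx^{l-1}$ equals $1$ at $x=1$ and vanishes at $x=\rho,\dots,\rho^{N-1}$, so it equals $\prod_{m=1}^{N-1}(x-\rho^m)/(1-\rho^m)$. The $\gamma_l$ alternate in sign, and evaluation at $x=-1$ gives $\sum_l|\gamma_l|=\prod_{m=1}^{N-1}\frac{1+\rho^m}{1-\rho^m}$. ∎

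### A.7 Scope of the Results

The impossibility statements are worst cases over models, and a particular model family may allow smaller errors. They do not cover pairings that adapt to generated outcomes, or advantages that use further information about the model.

The lower bound of Proposition 3 uses only models that read finitely many coordinates. For rules that ignore the seeds, it therefore also holds in the limit of growing finite dimension. In a fixed finite dimension with nonsingular $R$, a rule that reads the seeds can reach zero error by Proposition 1. This can be costly. For $G=2$, the density ratio in that construction has second moment $\big((1-\rho^2)/\sqrt{1-4\rho^2}\big)^n$ if $|\rho|<1/2$, and infinite second moment otherwise.

The weights (7) can be large when two correlations nearly coincide. We prove a uniform bound on them only for chains.
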